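# EXACT BUDGET ALLOCATION FOR HIGH-CONFIDENCE SUBSET SELECTION WITH INDEPENDENT OR CORRELATED NORMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to divide a simulation budget in order to select the top $m$ of $k$ designs with normal outputs. Allocations are static and real-valued, and are computed from given means and covariances. Existing optimality conditions for this problem concern a bound on the probability of correct selection (PCS) or the limit of an infinite budget. We give conditions for the exact PCS at a finite budget, and prove that an allocation with PCS at least 0.694 is globally optimal if and only if it satisfies them. The constant does not depend on $k$, $m$ or the designs, and it cannot be lowered below 1/2. The result allows common random numbers with any nonsingular covariance, provided that the designs are ranked by generalized least squares. We also determine the exact worst-case efficiency of the asymptotic conditions of Gao and Chen (2015).

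## 1 INTRODUCTION

Suppose that $k$ designs can be evaluated only by noisy simulation and that the $m$ best of them are wanted. With a limited budget, the probability of correct selection (PCS) depends on how the replications are distributed. Finding the best distribution is a basic question of ranking and selection (R&S).

The case $m=1$ has received most of the attention. Optimal computing budget allocation (OCBA) optimizes a Bonferroni bound on PCS for large budgets (Chen et al. 2000), and Fu et al. (2007) extended it to correlated sampling. The large deviations approach maximizes the decay rate of $1-PCS$ (Glynn and Juneja 2004). Finite-budget corrections have been derived from approximations of PCS (Cao et al. 2023, Shi et al. 2024). The exact PCS is harder to handle. At low confidence it can even decrease when replications are added (Peng et al. 2018).

Subset selection is needed, for instance, when a search algorithm retains an elite set of candidates. Koenig and Law (1985) gave a two-stage procedure for it, and Chen et al. (2008) gave an OCBA rule. Theorem 2 of Gao and Chen (2015) asserts that three balance conditions asymptotically optimize the Bonferroni bound for independent normal designs. Later work showed that such conditions are necessary for the optimal rate but are not sufficient (Zhang et al. 2023, You et al. 2023). You et al. (2023) obtained necessary and sufficient conditions for the optimal rate by introducing dual variables. Goldberger and Rudi (2026) gave a simple rule that attains at least half of the best posterior rate. These allocation results do not identify the maximizer of PCS at a given budget.

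In this paper, we characterize that maximizer for every $k$ and $m$, whenever its PCS exceeds a universal constant $p_0<0.694$. The conditions are necessary and sufficient, and they involve neither a bound nor a limit. They also apply when groups of normal designs are simulated with common random numbers and the results are combined by generalized least squares. They lead to a procedure whose iteration count does not depend on the means or covariances. We also find, for every vector of means, the exact fraction of the optimal rate that the conditions of Gao and Chen (2015) guarantee over all variances.

The main step is to show that the Gaussian probability of any convex set is log-concave in the precision matrix wherever that probability is at least $p_0$. The closest result we know is the (B)-theorem of Cordero-Erausquin et al. (2004), which concerns symmetric sets and fails without symmetry (Nayar and Tkocz 2013). The region of correct selection is not symmetric. We follow their argument and control the resulting extra term by the inequality of Ehrhard (1983). Convexity above a probability threshold is also a familiar theme for chance constraints (Henrion and Strugarek 2008).

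Section 2 states the problem. Section 3 proves the optimality conditions, compares them with the asymptotic ones and presents the procedure. Section 4 gives three examples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

Smaller means are preferred, and $1\le m<k$. We use the following notation:

- $T$: simulation budget;
- $J_l$ and $\sigma_l^2>0$: mean and variance of design $l$, with $J_1\le\dots\le J_m<J_{m+1}\le\dots\le J_k$;
- $S_o=\{1,\dots,m\}$ and $S_n=\{m+1,\dots,k\}$: optimal and non-optimal subsets;
- $\delta_{i,j}=J_i-J_j$;
- $\phi$ and $\Phi$: standard normal density and distribution function;
- $\gamma$: standard Gaussian measure on $\mathbb R^k$.

The index $i$ ranges over $S_o$ and the index $j$ over $S_n$.

To allow correlation, we use the grouped sampling model of multilevel estimation (Schaden and Ullmann 2020). There are $d$ groups of designs, which may overlap. One replication of group $g$ costs $c_g>0$ and returns a normal vector of outputs for its members, with nonsingular covariance $C_g$. Different replications are independent.

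A *plan* is a vector $N\in[0,\infty)^d$ of replication numbers such that the groups with $N_g>0$ cover all designs. As is usual in OCBA, integrality is relaxed. Let $Q_g$ be $C_g^{-1}$ padded with zeros to size $k\times k$, and let $\bar Y_g$ be the padded vector of sample means from group $g$. The generalized least squares estimator is

$$\hat J=Q^{-1}\sum_g N_gQ_g\bar Y_g\sim\mathcal N(J,Q^{-1}),\qquad Q=Q(N)=\sum_gN_gQ_g .$$

We select the $m$ designs with the smallest estimates, so

$$PCS(N)=P\Big(\max_{i}\hat J_i<\min_{j}\hat J_j\Big).\tag{1}$$

The problem is

$$\max\ PCS(N)\quad\text{s.t.}\quad\sum_gc_gN_g=T.\tag{2}$$

We write $\alpha_g=c_gN_g/T$ for the budget shares.

*Independent sampling* is the case in which the groups are the $k$ single designs and all costs equal one. Then $\hat J_l$ is the sample mean of design $l$. This is the setting of Gao and Chen (2015), who replace (1) by the bound $APCS=1-\sum_{i,j}P(\hat J_j<\hat J_i)$. In this setting, define

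$$I_{i,j}(\alpha)=\frac{\delta_{i,j}^2}{\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j},\qquad\Gamma(\alpha)=\min_{i,j}I_{i,j}(\alpha),\qquad\Gamma^*=\max_\alpha\Gamma(\alpha).\tag{3}$$

The exponential decay rate of $1-PCS$ is $\Gamma(\alpha)/2$. The conditions in their Theorem 2 are

$$\sum_i\alpha_i^2/\sigma_i^2=\sum_j\alpha_j^2/\sigma_j^2,\tag{4}$$

$$\min_jI_{i,j}(\alpha)\ \text{ is the same for all } i,\tag{5}$$

$$\min_iI_{i,j}(\alpha)\ \text{ is the same for all } j.\tag{6}$$

## 3 EXACT SIMULATION BUDGET ALLOCATION

We first derive the optimality conditions for (2). We then relate them to (4)–(6) and turn them into a procedure.

### 3.1 Finite-Budget Optimality Conditions

Let $\rho(z)=z\Phi(z)/\phi(z)$, which increases from $0$ to $\infty$ on $[0,\infty)$. Define $z_0$ by $\rho(z_0)=1$ and put $p_0=\Phi(z_0)$. Numerically, $z_0\approx0.506$ and $p_0\approx0.6936$.

In the next three lemmas, $K$ is an open convex set with $0\in K$ and $K\ne\mathbb R^k$. Let $X$ have the law $\gamma$ conditioned on $K$, and set

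$$\mu=E[X],\qquad H=\mathrm{Id}-E[XX^\top].$$

The first lemma uses the argument of Cordero-Erausquin et al. (2004). We keep the term in $\mu$, which vanishes for symmetric sets.

**Lemma 1** For every symmetric matrix $A$,

$$Var\big(\tfrac12X^\top AX\big)\le\tfrac12\operatorname{tr}(A^2)-\tfrac12\operatorname{tr}\big(A(H-\mu\mu^\top)A\big).$$

*Proof.* First consider a probability density $e^{-U}$ on $\mathbb R^k$, where $U$ is smooth and $\nabla^2U\succeq\mathrm{Id}$. Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. We use three standard facts about this measure (Cordero-Erausquin et al. 2004, Bakry et al. 2014). For $u\in C_c^\infty(\mathbb R^k)$, the Poincaré inequality and the Bochner identity give

$$Var(u)\le E|\nabla u|^2,\qquad E(\mathcal Lu)^2\ge\sum_lE|\nabla\partial_lu|^2+E|\nabla u|^2.$$

In addition, the functions $\mathcal Lu$ are dense among the square-integrable functions of mean zero.

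Applying the Poincaré inequality to each $\partial_lu$ gives

$$E(\mathcal Lu)^2\ge\sum_l\big\{2Var(\partial_lu)+(E\partial_lu)^2\big\}.$$

Let $f(x)=\frac12x^\top Ax$. Integration by parts gives $-E[f\mathcal Lu]=E[\nabla f\cdot\nabla u]$, and so

$$\begin{aligned}-2E[f\mathcal Lu]-E(\mathcal Lu)^2&\le\sum_l\big\{2Cov(\partial_lf,\partial_lu)-2Var(\partial_lu)+2E\partial_lf\,E\partial_lu-(E\partial_lu)^2\big\}\\&\le\sum_l\big\{\tfrac12Var(\partial_lf)+(E\partial_lf)^2\big\}.\end{aligned}$$

By density, the supremum of the left side over $u$ is $Var(f)$. Since $\nabla f=Ax$, a random vector $Y$ with density $e^{-U}$ satisfies

$$Var\big(\tfrac12Y^\top AY\big)\le\tfrac12\operatorname{tr}\big(A\,Cov(Y)A\big)+|A\,E[Y]|^2.\tag{7}$$

Now let $b_n$ be a mollification of $\operatorname{dist}(\cdot,K)$ at scale $n^{-2}$. It is smooth, convex and nonnegative, and $e^{-nb_n}\to\mathbf 1_K$ almost everywhere. Apply (7) with $U=|x|^2/2+nb_n+\text{const}$. By dominated convergence, (7) also holds for $X$. Substituting $Cov(X)=\mathrm{Id}-H-\mu\mu^\top$ gives the claim. □

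**Lemma 2** Let $z=\Phi^{-1}(\gamma(K))$. Then $H\succeq\rho(z)\mu\mu^\top$ and $\operatorname{tr}H>0$.

*Proof.* The inequality of Ehrhard (1983) states that $\Phi^{-1}\big(\gamma((1-t)K_0+tK_1)\big)$ is concave in $t\in[0,1]$ for convex sets $K_0$ and $K_1$. Fix $e\in\mathbb R^k$ and let $q(t)=\gamma(K-te)$. Then $\psi=\Phi^{-1}\circ q$ is concave. Differentiating the Gaussian density gives

$$q'(0)=\Phi(z)\,e^\top\mu,\qquad q''(0)=-\Phi(z)\,e^\top He.$$

Differentiating $q=\Phi\circ\psi$ gives

$$q''(0)=\phi(z)\big(\psi''(0)-z\psi'(0)^2\big)\le-z\,q'(0)^2/\phi(z).$$

Hence $e^\top He\ge\rho(z)(e^\top\mu)^2$.

Given the direction of $X$, its length is a chi variable truncated from above. Since $K$ lies in a half-space, the truncation point is finite with positive probability. Thus $E|X|^2<k$, which means $\operatorname{tr}H>0$. □

**Lemma 3** For $Q\succ0$, let $P_K(Q)$ be the probability of $K$ under $\mathcal N(0,Q^{-1})$. The set $\{Q\succ0:P_K(Q)\ge p_0\}$ is convex, and $\log P_K$ is concave on it.

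*Proof.* For a symmetric matrix $B$, write

$$\ell(t)=\log P_K(Q+tB)=\tfrac12\log\det(Q+tB)+\log\int_Ke^{-x^\top(Q+tB)x/2}dx+\text{const}.$$

Put $A=Q^{-1/2}BQ^{-1/2}$. Let $X$, $\mu$, $H$ and $z$ refer to the set $Q^{1/2}K$, whose $\gamma$-measure is $P_K(Q)$. Then

$$\ell'(0)=\tfrac12\operatorname{tr}(AH).\tag{8}$$

By Lemmas 1 and 2,

$$\ell''(0)=-\tfrac12\operatorname{tr}(A^2)+Var\big(\tfrac12X^\top AX\big)\le-\tfrac12\big(\rho(z)-1\big)|A\mu|^2.\tag{9}$$

Therefore $\log P_K$ is concave along any segment on which $P_K\ge p_0$ throughout.

It remains to show that the set is convex. Suppose $P_K(Q')\ge p_0$ and $P_K(Q'')\ge p_0$, and define

$$\omega(c)=\min_{0\le t\le1}P_K\big(c((1-t)Q'+tQ'')\big).$$

This function is continuous, and it tends to 1 as $c\to\infty$ because $0$ is interior to $K$. If $\omega(1)<p_0$, then $\omega(c)=p_0$ for some $c>1$. By (9), $\log P_K$ is concave on the segment from $cQ'$ to $cQ''$, so its minimum there is attained at an endpoint.

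However, (8) and $\operatorname{tr}H>0$ show that $P_K(cQ)$ is strictly increasing in $c$. Both endpoint values therefore exceed $p_0$, which is a contradiction. Hence $\omega(1)\ge p_0$. □

We now return to subset selection. Let $\xi=\hat J-J$, and let $CS$ be the event in (1). The marginal return of group $g$ is

$$M_g(N)=\frac2{c_g}\frac{\partial PCS}{\partial N_g}=\frac1{c_g}E\Big[\big(\operatorname{tr}(Q_gQ^{-1})-\xi^\top Q_g\xi\big)\mathbf 1_{CS}\Big].$$

Under independent sampling, let $f_l$ be the density of $\hat J_l$, and define

$$F_i(t)=\Phi\Big(\frac{t-J_i}{\sigma_i/\sqrt{N_i}}\Big),\qquad F_j(t)=\Phi\Big(\frac{J_j-t}{\sigma_j/\sqrt{N_j}}\Big),\qquad w_{i,j}(t)=f_i(t)f_j(t)\prod_{l\ne i,j}F_l(t).$$

**Theorem 4** In the normal model of Section 2, let $N$ be a plan of cost $T$ with $PCS(N)>p_0$.

(a) Problem (2) has an optimal solution, and $N$ is optimal if and only if

$$M_g(N)=\max_hM_h(N)\quad\text{for every } g\text{ with }N_g>0.\tag{10}$$

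(b) Every plan $N'$ with $PCS(N')\ge PCS(N)$ costs at least

$$T\,\frac{\sum_g\alpha_gM_g(N)}{\max_hM_h(N)}.$$

(c) Under independent sampling the optimal solution is unique. With $W=\sum_{i,j}\delta_{j,i}\int w_{i,j}(t)\,dt$, condition (10) is equivalent to

$$\alpha_i=\frac1W\sum_j\int(t-J_i)\,w_{i,j}(t)\,dt,\qquad i\in S_o,\tag{11}$$

$$\alpha_j=\frac1W\sum_i\int(J_j-t)\,w_{i,j}(t)\,dt,\qquad j\in S_n.\tag{12}$$

*Proof.* Let $K=\{x:J_i+x_i<J_j+x_j\text{ for all }i,j\}$. This set satisfies the assumptions of the lemmas, and $PCS(N)=P_K(Q(N))$. By (8) and Lemma 2, every plan with $PCS\ge1/2$ satisfies

$$M_g\ge0\ \text{ for all }g,\qquad\sum_gc_gN_gM_g=PCS\cdot\operatorname{tr}H>0.\tag{13}$$

The map $N\mapsto Q(N)$ is linear. If $PCS(N')\ge PCS(N)$, Lemma 3 therefore applies to the segment from $N$ to $N'$ and gives

$$0\le\log\frac{PCS(N')}{PCS(N)}\le\frac1{2PCS(N)}\sum_gc_gM_g(N)\,(N'_g-N_g).\tag{14}$$

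Part (b) follows from (13) and (14).

Suppose that (10) holds and that $N'$ has cost $T$. The right side of (14) is then at most zero, so $N'$ cannot be better than $N$. Conversely, suppose $N_g>0$ and $M_g<M_h$. Moving a small amount of budget from $g$ to $h$ increases $PCS$. Thus (10) is necessary and sufficient.

For existence, write $(Q)_{ll}$ for the diagonal entries of $Q$. The Cauchy–Schwarz inequality gives $Var(\hat J_i-\hat J_j)\ge1/(Q)_{ll}$ for $l\in\{i,j\}$. Since $PCS\le P(\hat J_i<\hat J_j)$, any plan with $PCS\ge p_0$ has

$$(Q)_{ll}\ge z_0^2/(J_k-J_1)^2\quad\text{for all }l.$$

A limit of such plans still covers every design. Hence the plans of cost $T$ with $PCS\ge p_0$ form a nonempty compact set, and the maximum is attained. This proves (a).

Now assume independent sampling. If two distinct plans were optimal, Lemma 3 would make $PCS$ constant on the segment between them. Along this segment, the matrix $A$ in (9) is diagonal and nonzero, and $\rho(z)>1$. Given the other coordinates, $X_i$ is a standard normal variable truncated from above, so $\mu_i<0$. Similarly, $\mu_j>0$. Thus $A\mu\ne0$ and the second derivative in (9) is negative. This contradiction proves uniqueness.

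Finally, conditioning on the design with the smallest estimate in $S_n$ gives

$$PCS=\sum_j\int f_j(t)\prod_{l\ne j}F_l(t)\,dt.$$

Since $\partial F_i/\partial N_i=(t-J_i)f_i/(2N_i)$, we obtain $N_iM_i=\sum_j\int(t-J_i)w_{i,j}$. Exchanging the roles of the two subsets gives $N_jM_j=\sum_i\int(J_j-t)w_{i,j}$. These quantities sum to $W$. All $N_l$ are positive, so (10) says that $M_l=W/T$ for every $l$. This is (11)–(12). □

### 3.2 Analysis of the Optimality Conditions

Condition (10) has the form of the equivalence theorem of experimental design (Kiefer and Wolfowitz 1960). Its necessity is elementary, and the content of Theorem 4 is that it certifies a global optimum. Part (b) bounds the budget that a plan wastes when (10) holds only approximately.

Conditions (11) and (12) have a direct reading. The function $w_{i,j}(t)$ is the density of a near miss, in which designs $i$ and $j$ tie at level $t$ and every other design lies on its correct side. The tie splits the gap $J_j-J_i$ into $t-J_i$, credited to design $i$, and $J_j-t$, credited to design $j$. The optimal budget is proportional to the total credit.

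The balance (4) appears if the other designs are ignored. Replace $w_{i,j}$ by $f_if_j$. The two integrals in (11) and (12) become $\pi_{i,j}\sigma_i^2/N_i$ and $\pi_{i,j}\sigma_j^2/N_j$, with a common factor $\pi_{i,j}$. Multiplying the equation for design $l$ by $N_l/\sigma_l^2$ and summing over each subset gives (4).

The optimal rate is recovered in the limit. Under independent sampling,

$$\Phi\big(-\sqrt{T\Gamma(\alpha)}\big)\le1-PCS\le m(k-m)\,\Phi\big(-\sqrt{T\Gamma(\alpha)}\big).$$

Theorem 4 therefore applies for all large $T$, and the optimal shares satisfy $\Gamma(\alpha)\to\Gamma^*$.

Conditions (4)–(6) do not ensure the optimal rate. The next result gives exactly what they do ensure.

**Theorem 5** Assume independent sampling, fix the means, and let

$$\theta=\frac{2(J_m-J_1)(J_k-J_{m+1})}{(J_{m+1}-J_m)^2}.$$

Every positive solution of (4)–(6) satisfies $\Gamma(\alpha)\ge(1-\theta)\Gamma^*$. If $\theta>0$, the infimum of $\Gamma(\alpha)/\Gamma^*$ over all variances and all such solutions equals $\max\{0,1-\theta\}$.

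*Proof.* Write $\delta=J_{m+1}-J_m$. For the inequality we may assume $\theta<1$. Put $v_l=\Gamma(\alpha)\sigma_l^2/\alpha_l$, so that $v_i+v_j\le\delta_{i,j}^2$ for all pairs. Call a pair tight if equality holds. Conditions (5) and (6) say exactly that every design belongs to a tight pair.

Given $(i,j)$, choose tight pairs $(i,j')$ and $(i',j)$. Then

$$v_i+v_j\ge\delta_{i,j'}^2+\delta_{i',j}^2-\delta_{i',j'}^2=\delta_{i,j}^2+2(J_i-J_{i'})(J_j-J_{j'})\ge(1-\theta)\delta_{i,j}^2.$$

By (4), there is a nonnegative matrix $\pi$ with row sums $\alpha_i^2/\sigma_i^2$ and column sums $\alpha_j^2/\sigma_j^2$. For any positive shares $\beta$, the Cauchy–Schwarz inequality gives $\sum_l\alpha_l^2/\beta_l\ge1$. Hence

$$\Gamma(\beta)\le\Gamma(\beta)\sum_{i,j}\pi_{i,j}\Big(\frac{\sigma_i^2}{\beta_i}+\frac{\sigma_j^2}{\beta_j}\Big)\le\sum_{i,j}\pi_{i,j}\delta_{i,j}^2\le\frac{\sum_{i,j}\pi_{i,j}(v_i+v_j)}{1-\theta}=\frac{\Gamma(\alpha)}{1-\theta}.$$

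For sharpness, let $\theta>0$, which implies $2\le m\le k-2$. Choose $c$ with $\max\{0,1-\theta\}<c<1$. Put $x=c\delta^2/2$ and $y=\delta_{m,k}^2-x$, and define

$$v_i=\min\{\delta_{i,m+1}^2-x,\ \delta_{i,k}^2-y\},\qquad v_j=\min_i(\delta_{i,j}^2-v_i).$$

Since $c<1$, we have $v_m=x$. Since $c>1-\theta$, we have $v_1=\delta_{1,m+1}^2-x$. It follows that $v_k=y$, that $v_{m+1}=x$, and that all $v_l\ge x$. Moreover, $v_i+v_j\le\delta_{i,j}^2$ for all pairs, and every design belongs to a tight pair.

Set $q_m=q_{m+1}=1$. In each subset, give the remaining designs positive weights $q_l$ with total $\eta$. Let $\sigma_l^2=q_lv_l^2$ and $\alpha_l\propto q_lv_l$. Then (4)–(6) hold and $\Gamma(\alpha)=1/\sum_lq_lv_l$. The shares $\beta_l\propto\sigma_l^2$ give $\Gamma(\beta)=\delta^2/(2\sum_lq_lv_l^2)$. As $\eta\to0$, the ratio $\Gamma(\alpha)/\Gamma(\beta)$ tends to $2x/\delta^2=c$. □

Thus (4)–(6) guarantee the optimal rate for all variances exactly when the means within one of the two subsets all coincide. For equally spaced means and $2\le m\le k-2$, they guarantee no positive fraction of it.

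### 3.3 Iterative Budget Allocation Procedure

Fix a target $p\in(p_0,1)$. For fixed positive shares, $PCS$ increases strictly with the budget, from a limit of at most $1/2$ to $1$. Hence there is a unique budget $T_p(\alpha)$ at which it equals $p$. The following procedure minimizes this budget, using the multiplicative update of Garg and Könemann (2007). We assume $d\ge2$.

**Allocation Procedure**

1. Specify $p$ and a tolerance $\varepsilon\in(0,1]$. Set $x_g=1$ for all $g$, and set $R=\lceil d(1+1/\varepsilon)\log d/\log(1+\varepsilon)\rceil$.
2. For $r=1,\dots,R$:
   - a. Set $\alpha=x/\sum_gx_g$, compute $T_r=T_p(\alpha)$, and record the plan $N^r_g=\alpha_gT_r/c_g$.
   - b. Compute $y_g^r=M_g(N^r)/\max_hM_h(N^r)$ for all $g$.
   - c. Update $x_g\leftarrow x_g(1+\varepsilon y_g^r)$.
3. Return the recorded plan of least cost.

**Theorem 6** Let $p\in(p_0,1)$, and suppose that $T_p$ and $M_g$ are evaluated exactly. The returned plan has $PCS=p$ and costs at most $1+2\varepsilon$ times as much as any plan with $PCS\ge p$.

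*Proof.* Take a plan with $PCS\ge p$, with cost $T'$ and shares $\beta$. By (13), $y_g^r\in[0,1]$. Let $e_r=\sum_g\alpha_gy_g^r$, using the shares of iteration $r$. Put $D=\sum_re_r$, and let $S$ be the final value of $\sum_gx_g$.

Iteration $r$ multiplies $\sum_gx_g$ by $1+\varepsilon e_r$, so

$$\log S\le\log d+\varepsilon D.$$

Each iteration multiplies some coordinate by $1+\varepsilon$. Hence $\log S\ge(R/d)\log(1+\varepsilon)\ge(1+1/\varepsilon)\log d$. The two bounds together give $\log d\le\varepsilon^2D$.

By (14), $T'\sum_g\beta_gy_g^r\ge T_re_r$. Also, $\log(1+\varepsilon y)\ge y\log(1+\varepsilon)$ for $y\in[0,1]$. The final weights therefore satisfy

$$\log S\ge\sum_g\beta_g\log x_g\ge D\log(1+\varepsilon)\,\frac{\min_rT_r}{T'}.$$

Combining these inequalities,

$$\frac{\min_rT_r}{T'}\le\frac{\varepsilon(1+\varepsilon)}{\log(1+\varepsilon)}\le(1+\varepsilon)(1+\varepsilon/2)\le1+2\varepsilon.\qquad\square$$

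Under independent sampling there are $O(\varepsilon^{-2}k\log k)$ iterations, and all integrals are one-dimensional. With correlated groups, $PCS$ and $M_g$ are multivariate normal integrals. By (13), rounding every $N_g$ up to an integer keeps $PCS\ge p$. It adds less than $\sum_gc_g$ to the cost.

## 4 ILLUSTRATIVE EXAMPLES

The three examples use independent sampling and are worked out analytically.

*Example 1: The asymptotic conditions allow an arbitrarily small rate.* Let $k=4$, $m=2$, $J_l=l$ and $\sigma_l=1$. The shares $\alpha=(t,\frac12-t,\frac12-t,t)$ satisfy (4), and

$$I_{1,3}=I_{2,4}=4t(1-2t),\qquad I_{1,4}=9t/2,\qquad I_{2,3}=(1-2t)/4.$$

Conditions (5) and (6) hold for every $t\in(0,1/16]$. On this interval $\Gamma(\alpha)$ takes every value in $(0,7/32]$. An unbounded loss thus occurs even with equal variances.

*Example 2: The optimal rate does not give a near-optimal budget.* Fix $m$ and $p\in(p_0,1)$. Let $n=k-m\to\infty$ and $L=\log n$. Take $J_i=0$, $\sigma_i^2=nL$, $J_j=1$ and $\sigma_j^2=1$.

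Conditions (5) and (6) force equal shares within each subset. Condition (4) then gives

$$\alpha_j=\frac{\alpha_i}{n}\sqrt{\frac mL}\le\frac1{n\sqrt L}.$$

Here $\theta=0$, so these shares attain $\Gamma^*$ by Theorem 5. They also maximize $APCS$ at every budget. Indeed, each term $\Phi(-\sqrt{TI_{i,j}})$ is a decreasing convex function of the concave function $I_{i,j}$, so averaging within subsets cannot lower $APCS$. Among averaged allocations, $APCS$ increases with $\Gamma$.

Suppose these shares reach $PCS\ge p$. Since $P(\hat J_1<0)=1/2$,

$$\Phi\big(\sqrt{T\alpha_j}\big)^n=P\big(\min_j\hat J_j>0\big)\ge p-\tfrac12.$$

This forces $T\alpha_j\ge(2-o(1))L$, and so $T\ge(2-o(1))\,nL^{3/2}$.

Now take $N_i=CnL$ and $N_j=16L$. Comparing every estimate with $1/2$ gives $1-PCS\le me^{-C/8}+1/n$. For a suitable constant $C$, the target is reached at cost $O(nL)$. The rate-optimal allocation therefore needs a budget larger than that of the allocation in Theorem 4 by a factor of order at least $\sqrt{\log k}$.

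*Example 3: The threshold cannot be below 1/2.* Let $k=3$, $m=1$ and $T=2$. Take $J_1=0$, $J_2=J_3=\delta$ and $\sigma_2=\sigma_3=1$. Negating the outputs gives the same example with $m=2$. Consider the plans $N_1=\sigma_1^2u^2$ and $N_2=N_3=1-\sigma_1^2u^2/2$. Then

$$PCS=E\,\Phi\Big(u\big(\delta+Y/\sqrt{N_2}\big)\Big),$$

where $Y$ is the minimum of two independent standard normal variables. This expression is jointly continuous in $(u,\delta)$ and equals $1/2$ at $u=0$.

The variable $Y$ is a normal variable minus an independent half-normal variable. It has mean $-1/\sqrt\pi$ and a negative third central moment $-\kappa$. At $\delta=1/\sqrt\pi$, expanding $\Phi$ gives

$$PCS-\tfrac12=\phi(0)\Big(\frac\kappa6-\frac{\sigma_1^2}{4\sqrt\pi}\Big)u^3+O(u^5).$$

Fix $\sigma_1$ so that the coefficient is positive. Then $PCS>1/2$ on some interval $(0,u_1]$.

For slightly smaller $\delta$, the value at $u_1$ still exceeds $1/2$, but the derivative at $u=0$ is negative. The minimum over $[0,u_1]$ is therefore interior and below $1/2$, and it tends to $1/2$ as $\delta\uparrow1/\sqrt\pi$. At the minimizer, stationarity and symmetry give $M_1=M_2=M_3$. Condition (10) thus holds at non-optimal plans whose $PCS$ is arbitrarily close to $1/2$.

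## 5 CONCLUSIONS

For normal designs, we have given necessary and sufficient conditions for a static allocation to maximize the exact probability of selecting the top $m$ designs. They hold at every budget, for every allocation whose PCS exceeds $p_0\approx0.6936$. They cover independent sampling and, with generalized least squares, correlated sampling. We have also found the exact worst-case guarantee of the asymptotic conditions of Gao and Chen (2015).

Two questions remain. The smallest valid threshold lies in $[1/2,p_0]$, and we have not determined it. In addition, our guarantees treat the parameters as given. Procedures that track an estimated optimal allocation need not inherit its error probability (Li and Wan 2026), so a sequential version requires a separate analysis.

## REFERENCES

Bakry, D., I. Gentil, and M. Ledoux. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

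Cao, Z., H. Wang, E. P. Chew, H. Li, and K. C. Tan. 2023. "A budget-adaptive allocation rule for optimal computing budget allocation". arXiv:2304.02377.

Chen, C. H., D. He, M. Fu, and L. H. Lee. 2008. "Efficient simulation budget allocation for selecting an optimal subset". *INFORMS Journal on Computing* 20 (4): 579–595.

Chen, C. H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation budget allocation for further enhancing the efficiency of ordinal optimization". *Discrete Event Dynamic Systems* 10:251–270.

Cordero-Erausquin, D., M. Fradelizi, and B. Maurey. 2004. "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems". *Journal of Functional Analysis* 214:410–427.

Ehrhard, A. 1983. "Symétrisation dans l'espace de Gauss". *Mathematica Scandinavica* 53:281–301.

Fu, M. C., J. Q. Hu, C. H. Chen, and X. Xiong. 2007. "Simulation allocation for determining the best design in the presence of correlated sampling". *INFORMS Journal on Computing* 19 (1): 101–111.

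Gao, S., and W. Chen. 2015. "A note on the subset selection for simulation optimization". In *Proceedings of the 2015 Winter Simulation Conference*. IEEE.

Garg, N., and J. Könemann. 2007. "Faster and simpler algorithms for multicommodity flow and other fractional packing problems". *SIAM Journal on Computing* 37 (2): 630–652.

Glynn, P., and S. Juneja. 2004. "A large deviations perspective on ordinal optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585. IEEE.

Goldberger, M., and N. Rudi. 2026. "A simple and general approach to top-k selection". arXiv:2610.26407.

Henrion, R., and C. Strugarek. 2008. "Convexity of chance constraints with independent random variables". *Computational Optimization and Applications* 41:263–276.

Kiefer, J., and J. Wolfowitz. 1960. "The equivalence of two extremum problems". *Canadian Journal of Mathematics* 12:363–366.

Koenig, L. W., and A. M. Law. 1985. "A procedure for selecting a subset of size m containing the l best of k independent normal populations, with applications to simulation". *Communications in Statistics: Simulation and Computation* 14 (3): 719–734.

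Li, Z., and Y. Wan. 2026. "Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations". arXiv:2611.41669.

Nayar, P., and T. Tkocz. 2013. "A note on a Brunn–Minkowski inequality for the Gaussian measure". *Proceedings of the American Mathematical Society* 141:4027–4030.

Peng, Y., C. H. Chen, M. C. Fu, and J. Q. Hu. 2018. "Gradient-based myopic allocation policy: An efficient sampling procedure in a low-confidence scenario". *IEEE Transactions on Automatic Control* 63 (9): 3091–3097.

Schaden, D., and E. Ullmann. 2020. "On multilevel best linear unbiased estimators". *SIAM/ASA Journal on Uncertainty Quantification* 8 (2): 601–635.

Shi, X., Y. Peng, and B. Tuffin. 2024. "Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection". arXiv:2411.10695.

You, W., C. Qin, Z. Wang, and S. Yang. 2023. "Information-directed selection for top-two algorithms". In *Conference on Learning Theory*. arXiv:2205.12086.

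Zhang, G., Y. Peng, J. Zhang, and E. Zhou. 2023. "Asymptotically optimal sampling policy for selecting top-m alternatives". *INFORMS Journal on Computing*. doi:10.1287/ijoc.2021.0333.
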